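# Subdifferentials of Weakly Continuous Bifunctions and the Convergence of Projected Subgradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linesearch algorithms for equilibrium problems in Hilbert spaces are analyzed with a lemma regarded as an infinite-dimensional version of Rockafellar's Theorem 24.5. It concerns bifunctions that are convex in the second variable and jointly sequentially weakly continuous on an open convex set. We show that the lemma holds on such a set, translated to contain the origin, exactly when its polar is norm compact, and that it then holds in Rockafellar's full form. In infinite dimensions it therefore fails on every bounded open convex set. The failure reaches the algorithms. We construct a convex minimization problem and a nonexpansive operator, with a common solution, for which the hybrid linesearch algorithm with two half-spaces converges weakly to a non-solution. Under the usual pseudomonotonicity, continuity and solvability assumptions, we prove that strong convergence does hold if all half-spaces are retained, if the operator is the identity, or if the subgradient is taken at a suitably retracted point.

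**Keywords:** equilibrium problem; subdifferential; weak continuity; hybrid method; shrinking projection; counterexample

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\Delta\supset C$ be open and convex. For $f:\Delta\times\Delta\to\mathbb R$, the equilibrium problem [1] asks for a point of

$$EP(f,C)=\{x\in C: f(x,w)\ge0\ \ \forall w\in C\}.$$

Given also $S:C\to C$, we look for a point of $\Omega=EP(f,C)\cap\operatorname{Fix}(S)$. The customary assumptions on $f$ are:

- (f1): $f(x,x)=0$ for $x\in C$;
- (f2): $f(x,p)\le0$ for $x\in C$ and $p\in EP(f,C)$, which holds when $f$ is pseudomonotone;
- (f3): $f(z^k,x^k)\to f(z,x)$ whenever $z^k\rightharpoonup z$ and $x^k\rightharpoonup x$, with all these points in $\Delta$;
- (f4): $f(z,\cdot)$ is convex on $\Delta$ for each $z$.

We write $\partial_2f(z,x)$ for the subdifferential at $x$ of $f(z,\cdot):\Delta\to\mathbb R$.

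A linesearch makes Lipschitz-type conditions on $f$ unnecessary [2]. For the common problem it leads to the following scheme, where $\gamma\in(0,2)$, $\mu\in(0,1)$ and $0<\underline\lambda\le\lambda_k\le1$.

**Step 1.** Given $x^k\in C$, let $y^k$ minimize $f(x^k,\cdot)+\frac1{2\lambda_k}\|\cdot-x^k\|^2$ over $C$.

**Step 2.** Put $z^k=x^k+\mu^{m_k}(y^k-x^k)$, with the least integer $m_k\ge0$ for which

$$f(z^k,x^k)-f(z^k,y^k)\ge\frac{\gamma}{2\lambda_k}\|x^k-y^k\|^2.$$

**Step 3.** If $y^k=x^k$, put $u^k=x^k$. Otherwise take $g^k\in\partial_2f(z^k,x^k)$ and $\ell_k=f(z^k,x^k)$, and put

$$u^k=P_C\big[x^k-\ell_kg^k/\|g^k\|^2\big].\tag{1}$$

**Step 4.** For nonexpansive $S$, with $\alpha\in[0,1)$ and $\beta\in(0,1)$, put

$$v^k=\alpha x^k+(1-\alpha)\big[\beta u^k+(1-\beta)Su^k\big].\tag{2}$$

Alternatively, for $S$ that is $L$-Lipschitz and pseudocontractive (that is, $I-S$ is monotone), put

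$$v^k=(1-\delta_k)u^k+\delta_kS\big[(1-\sigma_k)u^k+\sigma_kSu^k\big],\tag{3}$$

where $0<\underline\delta\le\delta_k\le\sigma_k\le\bar\sigma<1/(\sqrt{1+L^2}+1)$.

**Step 5.** Let $H_k=\{w\in C:\|v^k-w\|\le\|x^k-w\|\}$. The *hybrid* rule [3] starts from $x^0=q\in C$ and sets

$$Q_k=\{w\in C:\langle q-x^k,w-x^k\rangle\le0\},\qquad x^{k+1}=P_{H_k\cap Q_k}[q].\tag{4}$$

The *shrinking* rule [4] starts from $q\in H$, $C_0=C$ and $x^0=P_C[q]$, and sets

$$C_{k+1}=C_k\cap H_k,\qquad x^{k+1}=P_{C_{k+1}}[q].\tag{5}$$

Equations (2) and (4) give the hybrid linesearch method of Vuong, Strodiot and Nguyen [5], specialized to nonexpansive $S$ and constant relaxation parameters. A shrinking version appears in [6]. Equations (3) and (5) give the algorithm of Yao, Shahzad and Yao [7]. Related linesearch methods are studied in [8,9]. Our statements refer to the formulations displayed above.

Step 3 makes little progress when $g^k$ is large, so the convergence proofs need a bound on the subgradients. They use the following assertion, which is taken from [5] and stated as Lemma 3 in [7]. Here $B$ is the closed unit ball.

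**(L)** If $f$ satisfies (f3) and (f4), and $x^k\rightharpoonup x$ and $z^k\rightharpoonup z$ in $\Delta$, then for each $\epsilon>0$ there is $\eta>0$ such that, for all large $k$,

$$\partial_2f(z^k,x^k)\subset\partial_2f(z,x)+\frac\epsilon\eta B.$$

In [7], (L) is presented as an infinite-dimensional version of Rockafellar's theorem [10] (Theorem 24.5). That theorem, however, has $\epsilon B$ on the right. Since $\eta$ may depend on $\epsilon$, (L) asserts only boundedness. We therefore ask: *what does Theorem 24.5 really become under weak convergence, and is that enough for the algorithms?*

The answer has three parts.

(i) The sharp inclusion with $\epsilon B$ and the weaker assertion (L) hold for all admissible $f$ under exactly the same condition: the points $x^k$ must stay away from the boundary of $\Delta$. Weak convergence does not ensure this, so (L) is false in general. We characterize the sets on which it is true, and give a corrected inequality valid on every $\Delta$.

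(ii) In every infinite-dimensional Hilbert space, the hybrid method given by Equations (2) and (4) can fail, although (f1)–(f4) hold and $\Omega\neq\emptyset$. Thus no other proof can establish its convergence under these assumptions alone.

(iii) Under the same assumptions, the convergence theorem of [7] is nevertheless true, because it uses the shrinking rule. The hybrid method also converges when $S=I$, and for all admissible $S$ after a change in Step 3.

For the convergence of subdifferentials in the sense of graphs, see [11]. Continuous convex functions with unbounded subgradients on bounded sets are well known [12]; the point here is that (f3) does not exclude them. Our divergent orbit uses the idea of Genel and Lindenstrauss [13], namely a slowly moving, weakly null sequence followed by a Lipschitz extension.

Section 2 gathers the tools. Section 3 proves (i) and (ii), Section 4 proves (iii), and Section 5 concludes.

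## 2. Notations and Lemmas

The arrows $\rightharpoonup$ and $\to$ stand for weak and norm convergence, and $\operatorname{dist}(x,\emptyset)=\infty$. We shall use the convex $C^1$ function

$$\chi(s)=\max\{1+s,0\}^2.$$

The following facts are standard [14].

- The subdifferential of a continuous convex function at a point of $\Delta$ is nonempty, bounded, closed and convex. Its support function is the directional derivative.
- If a nonempty closed convex set $D$ has support function $\sigma$, then $\operatorname{dist}(g,D)=\sup_{h\in B}\{\langle g,h\rangle-\sigma(h)\}$.
- Bounded closed convex sets are weakly sequentially compact. Hence (f3) makes $f$ bounded on the product of any two such subsets of $\Delta$.

Under (f1)–(f4), Minty's argument gives $EP(f,C)=\{p\in C:f(x,p)\le0\ \forall x\in C\}$, so this set is closed and convex.

**Lemma 1** (Kirszbraun–Valentine [15]). *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

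**Lemma 2** ([16,17]). *Let $S:C\to C$ be $L$-Lipschitz and pseudocontractive. Then $\operatorname{Fix}(S)$ is closed and convex, and $u^k\rightharpoonup u$ together with $u^k-Su^k\to0$ implies $Su=u$. For $p\in\operatorname{Fix}(S)$, the point in Equation (3) satisfies*

$$\|v^k-p\|^2\le\|u^k-p\|^2-\delta_k\sigma_k(1-2\sigma_k-L^2\sigma_k^2)\|u^k-Su^k\|^2.$$

The next lemma consists of Proposition 1 and Remarks 1 and 2 of [7], whose proofs do not use (L).

**Lemma 3.** *Under (f1), (f3) and (f4), Step 2 terminates, and*

$$f(x^k,w)\ge f(x^k,y^k)+\lambda_k^{-1}\langle x^k-y^k,w-y^k\rangle\quad\forall w\in C,\tag{6}$$

$$\|x^k-y^k\|^2\le-\lambda_kf(x^k,y^k),\qquad f(z^k,x^k)\ge\frac{\gamma\mu^{m_k}}{2\lambda_k}\|x^k-y^k\|^2.\tag{7}$$

In [7], the boundedness of $\{y^k\}$ is deduced from (L). We prove it directly and then follow the usual linesearch argument.

**Lemma 4.** *Assume (f1), (f3) and (f4), and let $\{x^k\}\subset C$ be bounded. Then $\{y^k\}$ and $\{z^k\}$ are bounded. If $x^k\rightharpoonup x$ and $f(z^k,x^k)\to0$ along a subsequence, then $x\in EP(f,C)$.*

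**Proof.** Fix $w\in C$ and $\rho>0$ with $w+\rho B\subset\Delta$. There is $M$ such that $|f(x^k,\cdot)|\le M$ on $w+\rho B$ for all $k$. The elements of $\partial_2f(x^k,w)$ therefore have norm at most $2M/\rho$. By Equation (7),

$$\|x^k-y^k\|^2\le M+\frac{2M}\rho\|y^k-w\|.$$

This proves boundedness.

Pass to a further subsequence on which $y^k\rightharpoonup y$ and $\mu^{m_k}$ converges. If the latter limit is positive, Equation (7) gives $x^k-y^k\to0$. If it is zero, the last rejected trial points $\bar z^k$ converge weakly to $x$, and

$$f(\bar z^k,x^k)-f(\bar z^k,y^k)<\frac\gamma{2\lambda_k}\|x^k-y^k\|^2\le-\frac\gamma2f(x^k,y^k).$$

By (f3) and $\gamma<2$, we get $f(x,y)\ge0$, so Equation (7) again gives $x^k-y^k\to0$. Passing to the limit in Equation (6) yields $x\in EP(f,C)$. □

## 3. Main Results

We begin with a form of Rockafellar's theorem that holds on every open convex set.

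**Theorem 1.** *Let $f$ satisfy (f3) and (f4), and let $x^k\rightharpoonup x$ and $z^k\rightharpoonup z$ in $\Delta$. For each $\epsilon>0$ there is $M>0$ such that, for all large $k$,*

$$\operatorname{dist}\big(g,\partial_2f(z,x)\big)\le\epsilon+M\langle g,x^k-x\rangle\qquad\forall g\in\partial_2f(z^k,x^k).\tag{8}$$

**Proof.** Write $\varphi_k=f(z^k,\cdot)$ and $\varphi=f(z,\cdot)$. Let $\sigma$ be the support function of $\partial\varphi(x)$, and choose $\rho>0$ with $x+\rho B\subset\Delta$. For $h\in B$ and $0<t\le\rho$, the quotients

$$D_t(h)=\frac{\varphi(x+th)-\varphi(x)}t$$

decrease to $\sigma(h)$ as $t\downarrow0$.

We claim that $D_t\le\sigma+\epsilon/2$ on $B$ for some $t$. Otherwise there are $t_i\downarrow0$ and $h_i\rightharpoonup h$ in $B$ with $D_{t_i}(h_i)>\sigma(h_i)+\epsilon/2$. Since $\sigma$ is weakly lower semicontinuous, each fixed $t$ then satisfies

$$D_t(h)=\lim_iD_t(h_i)\ge\sigma(h)+\epsilon/2.$$

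Letting $t\downarrow0$ gives a contradiction.

Fix $t$ as in the claim. By (f3) and weak sequential compactness, $\varphi_k\to\varphi$ uniformly on $x+\rho B$. Also $\varphi_k(x^k)\to\varphi(x)$. Thus, for large $k$, all $h\in B$ and all $g\in\partial\varphi_k(x^k)$,

$$t\langle g,h\rangle\le\varphi_k(x+th)-\varphi_k(x^k)+\langle g,x^k-x\rangle\le t(\sigma(h)+\epsilon)+\langle g,x^k-x\rangle.$$

Taking the supremum of $\langle g,h\rangle-\sigma(h)$ over $B$ gives Equation (8) with $M=1/t$. □

The next theorem says exactly when the last term of Equation (8) can be removed.

**Theorem 2.** *For a sequence $x^k\rightharpoonup x$ in $\Delta$, the following are equivalent:*

*(a) $\inf_k\operatorname{dist}(x^k,H\setminus\Delta)>0$.*

*(b) For every $f$ satisfying (f3) and (f4), every $z^k\rightharpoonup z$ in $\Delta$ and every $\epsilon>0$, we have $\partial_2f(z^k,x^k)\subset\partial_2f(z,x)+\epsilon B$ for all large $k$.*

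*(c) The conclusion of (L) holds for every such $f$ and $\{z^k\}$.*

*(d) The sequence $\{\nabla\varphi(x^k)\}$ is bounded for every bounded, convex, sequentially weakly continuous $C^1$ function $\varphi$ on $\Delta$.*

**Proof.** (a)⇒(b). For some fixed $s>0$, the points $x^k+s(x^k-x)$ lie in $\Delta$. They converge weakly to $x$. Every $g\in\partial_2f(z^k,x^k)$ satisfies

$$s\langle g,x^k-x\rangle\le f\big(z^k,x^k+s(x^k-x)\big)-f(z^k,x^k),$$

and the right side tends to $0$. Now apply Theorem 1 with $\epsilon/2$.

(b)⇒(c) is immediate. For (c)⇒(d), take $f(z,w)=\varphi(w)-\varphi(z)$.

(d)⇒(a). Suppose that (a) fails. After passing to a subsequence, we may assume that $\operatorname{dist}(x^k,H\setminus\Delta)<4^{-k}$ for $k\ge1$. Separating a nearby point of $H\setminus\Delta$ from $\Delta$ gives unit vectors $n_k$ with

$$\langle n_k,w-x^k\rangle<4^{-k}\qquad\forall w\in\Delta.\tag{9}$$

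Define

$$\varphi(w)=\sum_{k\ge1}2^{-k}\chi\big(4^k\langle n_k,w-x^k\rangle\big).$$

On $\Delta$, the $k$th term lies in $[0,4\cdot2^{-k}]$. The series converges uniformly, so $\varphi$ is bounded, convex and sequentially weakly continuous. If $w+2\rho B\subset\Delta$, Equation (9) gives $\langle n_k,\cdot-x^k\rangle<4^{-k}-\rho$ on $w+\rho B$. Hence the sum is locally finite and $\varphi$ is $C^1$.

Now let $x+\rho B\subset\Delta$. Equation (9) gives $\langle n_k,x^k-x\rangle>\rho-4^{-k}$. The $k$th term has gradient $2^{k+1}n_k$ at $x^k$, and the other terms add up to a convex function with values in $[0,4]$. Therefore

$$\langle\nabla\varphi(x^k),x^k-x\rangle\ge2^{k+1}(\rho-4^{-k})-4\to\infty,$$

and (d) fails. □

**Corollary 1.** *Translate $\Delta$ so that $0\in\Delta$. Then (L) holds on $\Delta$ if and only if the polar*

$$\Delta^\circ=\{n\in H:\langle n,w\rangle\le1\ \ \forall w\in\Delta\}$$

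*is norm compact. In that case (L) holds with $\eta=1$. If $\dim H=\infty$, then (L) fails on every bounded $\Delta$.*

**Proof.** The polar is bounded, closed and convex. Its support function $\pi$ is Lipschitz, and $\Delta=\{\pi<1\}$.

If $\Delta^\circ$ is compact, then $x^k\rightharpoonup x\in\Delta$ implies $\pi(x^k)\to\pi(x)<1$. This gives (a).

Otherwise there are $n_k\rightharpoonup n$ in $\Delta^\circ$ with $\|n_k-n\|\ge c>0$. Put $h_k=n_k-n$. For large $k$ we have $\pi(h_k)\ge\langle n_k,h_k\rangle\ge c^2/2$. The points $x^k=(1-1/k)h_k/\pi(h_k)$ then lie in $\Delta$, converge weakly to $0$ and violate (a).

Finally, the polar of a bounded set contains a ball. □

**Remark 1.** Restricting (L) to sequences in $C$ does not save it. In $\ell^2$, take $C=B$ and $\Delta=\{w:w_i<1+4^{-i}\ \forall i\}$. The standard unit vectors lie in $C$ and violate (a).

We now turn to the hybrid method. The plan is to let $S$ drive the iterates along a weakly convergent path, on which the subgradients are so large that Step 3 has almost no effect.

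For the rest of this section, $H$ is infinite-dimensional, the parameters in Steps 1 and 2 and in Equation (2) are given, and $\kappa=(1-\alpha)(1-\beta)$. Write $H=\mathbb R\times E$, where $E$ contains an isometric copy of $L^2(\mathbb R)$.

**Proposition 1.** *There are $N\ge2$, numbers $0<\xi_n\uparrow\xi_\infty\le1/10$, unit vectors $w_n\rightharpoonup0$ in $E$ with nonnegative mutual inner products, and vectors $\hat w_n\in E$ with the following properties. Put*

$$X_n=(\xi_n,w_n),\qquad\hat X_n=(\xi_n,\hat w_n),\qquad V_n=(1-\kappa)X_n+\kappa\hat X_n.$$

*(i) For $n\ge N$, the point of least norm in $\{x:\langle X_n,x-X_n\rangle\ge0,\ \|V_n-x\|\le\|X_n-x\|\}$ is $X_{n+1}$.*

*(ii) For $j>n\ge N$,*

$$\|\hat w_n-w_n\|\le\tfrac1{10},\qquad\|\hat w_n\|^2\le1-n^{-4},\qquad\|\hat w_j-\hat w_n\|^2\le\|w_j-w_n\|^2-n^{-4}.$$

**Proof.** We use the classical curve of Gaussian translates $\Gamma(t)=(2/\pi)^{1/4}e^{-(\cdot-t)^2}\in L^2(\mathbb R)$. It satisfies

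$$\langle\Gamma(s),\Gamma(t)\rangle=e^{-(s-t)^2/2}.\tag{10}$$

The curve is smooth, and each derivative has constant norm, with $\|\Gamma'\|=1$ and $\|\Gamma''\|=\sqrt3$. Also $\Gamma(t)\rightharpoonup0$ as $t\to\infty$.

Let $t_n=\sum_{1\le i<n}1/i$ and $w_n=\Gamma(t_n)$. Starting from $\xi_{n_0}=\sqrt\kappa/20$, define

$$\nu_n=\frac{1-e^{-1/(2n^2)}}{\xi_n^2},\qquad\xi_{n+1}=(1+\nu_n)\xi_n.$$

Since $0<\xi_{n+1}-\xi_n\le1/(2n^2\xi_{n_0})$, we can fix $n_0$ so large that $\xi_\infty\le\sqrt\kappa/10$. Put $A=\xi_\infty^{-2}$, so that $A\kappa\ge100$. The definition of $\nu_n$ gives

$$\langle X_n,X_{n+1}-X_n\rangle=0.\tag{11}$$

Next, set

$$b_n=w_{n+1}-(1+\nu_n)w_n,\qquad c_n=\frac{2\|X_{n+1}-X_n\|^2}{\|b_n\|^2},\qquad a_n=c_nb_n,\qquad\hat w_n=w_n+\frac{a_n}\kappa.$$

Then $V_n=X_n+(0,a_n)$ and $(0,b_n)=(X_{n+1}-X_n)-\nu_nX_n$.

*Proof of (i).* Equation (11) and the choice of $c_n$ give $\|V_n-X_{n+1}\|=\|X_n-X_{n+1}\|$. Thus $X_{n+1}$ lies on the boundary of both half-spaces. Moreover,

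$$X_{n+1}=(1+\nu_n)X_n+c_n^{-1}(V_n-X_n)$$

is a positive combination of their inward normals. This proves (i).

*Proof of (ii).* All order symbols refer to $n\to\infty$ and are uniform in $j>n$. We have $\nu_n=(A+o(1))/(2n^2)$, $\|X_{n+1}-X_n\|\sim1/n$, and

$$\|b_n\|^2=\|X_{n+1}-X_n\|^2+\nu_n^2\|X_n\|^2.$$

Hence $c_n=2+O(n^{-2})$. With $G=\Gamma''-A\Gamma$, Taylor's formula gives

$$a_n=\frac2n\Gamma'(t_n)+\frac1{n^2}G(t_n)+o(n^{-2}).\tag{12}$$

In particular, $a_n\to0$ and

$$\|\hat w_n\|^2=1-\frac{2\kappa(A+1)-4+o(1)}{\kappa^2n^2}.$$

This proves the first two inequalities for large $n$.

For the third, put $t=t_j-t_n$, $K=e^{-t^2/2}$ and $\omega=\min\{t,1\}$. Then $\omega\ge1/n$ and $1/n-1/j\le\omega/n$. Both $\|w_j-w_n\|$ and $\|\Gamma'(t_j)-\Gamma'(t_n)\|$ are at most $2\omega$. So, for large $n$, Equation (12) yields

$$\|a_n-a_j\|\le\frac{6\omega}n+O(n^{-2})\,\omega+o(n^{-2})\le\frac{7\omega}n.\tag{13}$$

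Differentiating Equation (10), we find

$$\langle\Gamma'(t_n),w_j-w_n\rangle=\langle\Gamma'(t_j),w_j-w_n\rangle=tK,$$

$$\langle G(t_n),w_j-w_n\rangle=\langle G(t_j),w_n-w_j\rangle=t^2K+(A+1)(1-K).$$

Consequently,

$$J:=\langle a_n-a_j,w_j-w_n\rangle\ge2\Big(\frac1n-\frac1j\Big)tK+\frac{A(1-K)}{n^2}-o(n^{-2})\,\omega.$$

Case 1: $t\le1$. Since $\log(j/n)\le t\le(j-n)/n$, we have $j<3n$ and $1/n-1/j\ge t/(3n)$. The first term is at least $0.4\,t^2/n$, and the error is $o(n^{-1})\,t^2$.

Case 2: $t>1$. The second term is at least $0.39A/n^2$, and the error is $o(n^{-2})$.

In both cases, $J\ge A\omega^2/(3n^2)$ for large $n$. Together with Equation (13), this gives

$$\|w_j-w_n\|^2-\|\hat w_j-\hat w_n\|^2=\frac{2J}\kappa-\frac{\|a_n-a_j\|^2}{\kappa^2}\ge\Big(\frac{2A\kappa}3-49\Big)\frac{\omega^2}{\kappa^2n^2}\ge n^{-4}.$$

It remains to take $N\ge\max\{n_0,2\}$ large enough. □

We next build the equilibrium problem. Define $R>2$ by $\beta R+1-\beta=2/(1-\alpha)$, and put

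$$h=\Big(\frac{2\xi_N}{1-\alpha},\,Rw_N\Big),\qquad\hat h=\Big(\frac{2\xi_N}{1-\alpha},\,w_N\Big).$$

Then

$$(1-\alpha)\big[\beta h+(1-\beta)\hat h\big]=2X_N.\tag{14}$$

Let $p\in\mathbb R\times\{0\}$ satisfy $\langle h,p\rangle=\|h\|^2+1$. Thus $\|p\|>\|h\|>2>\|X_n\|$. Put $\theta_n=n^{-4}/(4\|p\|)$, and choose $M_n\ge2$ so that

$$2^{1-n}M_n\ge\|h\|+\frac{2(2\|h\|^2+1)}{(1-\beta)\theta_n}.\tag{15}$$

Choose $N'\ge N$ with $R\langle w_n,w_N\rangle\le1$ for $n\ge N'$. Writing $x=(\xi,w)$, define

$$C=\{x:\|x\|\le\|p\|,\ \langle w_n,w\rangle\le1\ \ \forall n\ge N'\},$$

$$\Delta=\{x:\langle w_n,w\rangle<1+1/M_n\ \ \forall n\ge N'\},$$

$$\Phi(x)=\|h\|^2-\langle h,x\rangle+\sum_{n\ge N}2^{-n}\chi\big(M_n(\langle w_n,w\rangle-1)\big).$$

Finally, let

$$\Lambda=\|p\|^2/\underline\lambda,\qquad\varphi=\Lambda\max\{\Phi,0\},\qquad f(z,x)=\varphi(x)-\varphi(z).$$

The set $C$ is bounded, closed and convex. It contains $h$, $\hat h$, $p$ and every $(\xi,w)$ with $|\xi|\le1$ and $\|w\|\le1$.

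**Proposition 2.** *The set $\Delta$ is open and convex and contains $C$. The bifunction $f$ satisfies (f1)–(f4), and $EP(f,C)=\{x\in C:\Phi(x)\le0\}$ contains $p$. Moreover:*

*(i) Steps 1–3 send $x^0=0$ to $u^0=h$.*

*(ii) For $n\ge N$, Steps 1–3 with parameter $\lambda_{n-N+1}$ send $X_n$ to a uniquely determined point $U_n\in C$, and $\|U_n-X_n\|\le(1-\beta)\theta_n/2$.*

**Proof.** Since $w_n\rightharpoonup0$, on any ball of radius $1/4$ we have $\langle w_n,w\rangle\le1/2$ for all large $n$. Hence only finitely many of the constraints defining $\Delta$, and of the terms defining $\Phi$, matter on that ball. It follows that the convex set $\Delta\supset C$ is open, and that $\Phi$ is a convex $C^1$ function on $H$.

On $\Delta$, each term with $n\ge N'$ is at most $4\cdot2^{-n}$. The series converges uniformly there, which gives (f3). Conditions (f1), (f2) and (f4) follow from the form of $f$. The equilibrium points are the minimizers of $\varphi$ over $C$, and $\Phi(p)=-1$. This gives the formula for $EP(f,C)$.

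By Equation (7), Step 2 always accepts $m_k=0$. At a point with $\Phi(x^k)>0$, Equation (6) shows that $y^k\ne x^k$, and we have

$$g^k=\Lambda\nabla\Phi(x^k),\qquad\ell_k=\varphi(x^k)-\varphi(y^k)\le\Lambda\Phi(x^k).\tag{16}$$

(i) Here $\Phi(0)=\|h\|^2$ and $\nabla\Phi(0)=-h$. Suppose that $\Phi(y^0)>0$. Then $y^0$ is a local, hence global, minimizer over $C$ of the convex function $\Lambda\Phi+\|\cdot\|^2/(2\lambda_0)$. But this function is positive at $y^0$ and negative at $p$. Therefore $\varphi(y^0)=0$, and Equation (16) gives $u^0=P_C[h]=h$.

(ii) We have $0<\Phi(X_n)\le2\|h\|^2+1$. Since $\chi'\ge0$ and $\langle w_j,w_n\rangle\ge0$,

$$\|\nabla\Phi(X_n)\|\ge\langle\nabla\Phi(X_n),(0,w_n)\rangle\ge2^{1-n}M_n-\|h\|.$$

By Equation (16), $\|U_n-X_n\|\le\Phi(X_n)/\|\nabla\Phi(X_n)\|$. Equation (15) completes the proof. □

The strict inequalities in Proposition 1 leave room for $S$ to cancel these small displacements exactly. Put

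$$Y_n=\hat X_n-\frac\beta{1-\beta}(U_n-X_n).$$

Then

$$\alpha X_n+(1-\alpha)\big[\beta U_n+(1-\beta)Y_n\big]=V_n,\tag{17}$$

$$\|U_n-X_n\|+\|Y_n-\hat X_n\|\le\theta_n/2.\tag{18}$$

**Proposition 3.** *There is a nonexpansive $S:C\to C$ with $Sp=p$, $Sh=\hat h$ and $SU_n=Y_n$ for all $n\ge N$.*

**Proof.** Fix $n\ge N$. Let $(Z,\hat Z)$ be $(p,p)$, $(h,\hat h)$, or $(X_j,\hat X_j)$ with $j>n$. We claim that

$$\|\hat Z-\hat X_n\|^2\le\|Z-X_n\|^2-n^{-4}.$$

For the first and third choices, this is Proposition 1(ii). For the second, let $D=\|w_N-w_n\|\le2$. Then

$$\|Rw_N-w_n\|^2=(R-1)^2+RD^2\ge1+D^2,\qquad\|w_N-\hat w_n\|^2\le(D+\tfrac1{10})^2\le D^2+\tfrac12,$$

and the claim follows.

Since $\|Z-X_n\|\le2\|p\|$, the claim implies $\|\hat Z-\hat X_n\|\le\|Z-X_n\|-\theta_n$. By Equation (18) and $\theta_j\le\theta_n$, we obtain

$$\|Y_j-Y_n\|\le\|U_j-U_n\|,\qquad\|p-Y_n\|\le\|p-U_n\|,\qquad\|\hat h-Y_n\|\le\|h-U_n\|.$$

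Also $\|\hat h-p\|\le\|h-p\|$. The prescribed values therefore define a nonexpansive map, which has a nonexpansive extension $T$ to $H$ by Lemma 1.

We have $\|\hat w_n\|\le1-n^{-4}/2\le1-\theta_n$, so Equation (18) gives $Y_n\in C$. Hence $S=P_CT|_C$ has the required values. □

**Theorem 3.** *Let $\dim H=\infty$, and fix any admissible $\alpha,\beta,\gamma,\mu$ and $\{\lambda_k\}$. There exist a bounded closed convex set $C$, an open convex set $\Delta\supset C$, a continuous convex function $\varphi$ on $H$, a nonexpansive $S:C\to C$ and $x^0\in C$ such that:*

*(i) $f(z,x)=\varphi(x)-\varphi(z)$ satisfies (f1)–(f4) on $\Delta$, and $\Omega\ne\emptyset$;*

*(ii) the hybrid method given by Steps 1–3 and Equations (2) and (4) generates a uniquely determined sequence, which converges weakly to a point outside $EP(f,C)$ and has no norm convergent subsequence.*

**Proof.** Use the data above and $x^0=q=0$. Propositions 2 and 3 give (i), with $p\in\Omega$.

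We have $u^0=h$, so $v^0=2X_N$ by Equation (14). Hence $x^1=X_N$. Suppose that $x^k=X_n$, where $n=N+k-1$. Then $u^k=U_n$, and $v^k=V_n$ by Equation (17). Since $X_{n+1}\in C$, Proposition 1(i) gives $x^{k+1}=X_{n+1}$.

Thus $x^k\rightharpoonup\bar x=(\xi_\infty,0)$, while $\|x^k-\bar x\|\ge1$ for $k\ge1$. Finally, $\Phi(\bar x)=\|h\|^2-\langle h,\bar x\rangle>0$, so $\bar x\notin EP(f,C)$. □

## 4. Applications

We now use Theorem 2 to prove convergence results. In this section, $C\subset\Delta$ are arbitrary sets as in Section 1, and we assume:

- (A1): $f$ satisfies (f1)–(f4);
- (A2): $S$ and $v^k$ are as in either version of Step 4;
- (A3): $\Omega\ne\emptyset$.

We also consider the following replacement for Step 3.

**Step 3′.** If $y^k=x^k$, put $u^k=x^k$. Otherwise, for $\tau=\frac12,\frac14,\dots$, compute

$$\tilde x=(1-\tau)x^k+\tau x^0,\qquad g\in\partial_2f(z^k,\tilde x),\qquad\ell=f(z^k,\tilde x)+\langle g,x^k-\tilde x\rangle.$$

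Stop at the first trial with $\ell\ge\frac12f(z^k,x^k)$. Put $g^k=g$ and $\ell_k=\ell$, and define $u^k$ by Equation (1).

Since $x^k-\tilde x=\frac\tau{1-\tau}(\tilde x-x^0)$, every trial satisfies

$$\ell\ge f(z^k,\tilde x)+\frac\tau{1-\tau}\big(f(z^k,\tilde x)-f(z^k,x^0)\big).\tag{19}$$

As $\tau\to0$, the right side tends to $f(z^k,x^k)>0$. So Step 3′ terminates.

Write $p=P_\Omega[q]$, $d=\|p-q\|$ and $r_k=\|x^k-q\|$. Let $s_k=\ell_k/\|g^k\|$, with $s_k=0$ when $y^k=x^k$.

**Proposition 4.** *Assume (A1)–(A3). With Step 3 or Step 3′, and with either rule in Step 5, the sequence $\{x^k\}$ is well defined and bounded, and $s_k\to0$. Either $x^k\to p$, or*

$$\liminf_{k\to\infty}f(z^k,x^k)>0\qquad\text{and}\qquad\|g^k\|\to\infty.\tag{20}$$

**Proof.** Let $w\in\Omega$. When $y^k\ne x^k$, the subgradient inequality and (f2) give

$$\ell_k+\langle g^k,w-x^k\rangle\le f(z^k,w)\le0.$$

As $\ell_k>0$, it follows that $g^k\ne0$. In all cases,

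$$\|u^k-x^k\|\le s_k,\qquad\|u^k-w\|^2\le\|x^k-w\|^2-s_k^2.$$

For Equation (2), expand the squared norm of the convex combination; for Equation (3), use Lemma 2. In either case there is $c>0$ with

$$\|v^k-w\|^2\le\|x^k-w\|^2-c\big(s_k^2+\|u^k-Su^k\|^2\big).\tag{21}$$

Thus $\Omega\subset H_k$, and by induction $\Omega$ lies in every set projected onto in Step 5. Under both rules, $\langle q-x^k,w-x^k\rangle\le0$ for $w=p$ and for $w=x^{k+1}$. Hence

$$\|x^k-p\|^2\le d^2-r_k^2,\qquad\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2.\tag{22}$$

Because $x^{k+1}\in H_k$, we get $\|v^k-x^k\|\le2\|x^{k+1}-x^k\|\to0$. Equation (21) now gives $s_k\to0$ and $u^k-Su^k\to0$.

If $\liminf f(z^k,x^k)=0$, Lemmas 2 and 4 provide a weak cluster point $x\in\Omega$. Then $d\le\|x-q\|\le\lim r_k$, and $x^k\to p$ by Equation (22). Otherwise $\ell_k$ is eventually bounded away from zero, and $s_k\to0$ forces $\|g^k\|\to\infty$. □

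**Theorem 4.** *Assume (A1)–(A3). Then $x^k\to P_\Omega[q]$ in each of the following cases:*

*(i) Step 3 and the shrinking rule are used.*

*(ii) Step 3 and the hybrid rule are used, and every bounded subset of $C$ has positive distance from $H\setminus\Delta$.*

*(iii) Step 3 and the hybrid rule are used, and $S=I$.*

*(iv) Step 3′ and the hybrid rule are used.*

**Proof.** In each case we assume Equation (20) and derive a contradiction. By Lemma 4, there is a subsequence along which $x^k\rightharpoonup x\in C$ and $z^k\rightharpoonup z\in C$.

(i) For $j>k$ we have $x^j\in C_k$, so $\|x^j-x^k\|^2\le r_j^2-r_k^2$. Thus $x^k\to x$ in norm, and condition (a) of Theorem 2 holds. That theorem bounds $g^k$ along the subsequence, contrary to Equation (20).

(ii) Condition (a) holds by assumption, and the same contradiction follows.

(iii) We show that the large subgradients force the orbit to have finite length. This is analogous to the classical fact for sequences that are Fejér monotone with respect to a set with interior points [14].

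Translate so that $q=x^0=0$. Choose $\rho>0$ with $[0,p]+\rho B\subset\Delta$, and let $M$ bound all the functions $f(z^k,\cdot)$ above on this set. Take $k$ large and $w\in[0,p]\subset C$. The subgradient inequality at $w+\rho g^k/\|g^k\|$ gives

$$\langle g^k,x^k-w\rangle\ge\rho\|g^k\|-M.$$

Therefore, uniformly in $w$ and for all large $k$,

$$\|u^k-w\|^2\le\|x^k-w\|^2-2s_k\Big(\rho-\frac M{\|g^k\|}\Big)+s_k^2\le\|x^k-w\|^2-\rho s_k.$$

Since $S=I$, we have $v^k=\alpha x^k+(1-\alpha)u^k$, where $\alpha=0$ if Equation (3) is used. Put $e_k=\|v^k-x^k\|$, and consider the affine function $\phi_k(w)=\|x^k-w\|^2-\|v^k-w\|^2$. Then

$$\phi_k(x^k)=-e_k^2,\qquad\phi_k(w)\ge(1-\alpha)\rho s_k\ge\rho e_k\quad\forall w\in[0,p].\tag{23}$$

As $s_k>0$, this shows that $e_k>0$. Hence $x^{k+1}\ne x^k$, and $x^k\ne0$ for large $k$ by Equation (22).

Since $p\in Q_k$, the number $\tau_k=\|x^k\|^2/\langle x^k,p\rangle$ belongs to $(0,1]$. The point

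$$w^k=\frac{\rho x^k+e_k\tau_kp}{\rho+e_k}\in C$$

satisfies $\langle x^k,w^k-x^k\rangle=0$, and it lies in $H_k$ by Equation (23). Thus $w^k\in H_k\cap Q_k$, and so $\langle x^{k+1},w^k-x^{k+1}\rangle\ge0$. Expanding this inequality gives

$$e_k(\tau_k-\tau_{k+1})\langle x^{k+1},p\rangle\ge\rho\langle x^{k+1},x^{k+1}-x^k\rangle\ge\rho\|x^{k+1}-x^k\|^2.$$

We have $e_k\le2\|x^{k+1}-x^k\|$ and $0<\langle x^{k+1},p\rangle\le d^2$. Consequently,

$$\|x^{k+1}-x^k\|\le\frac{2d^2}\rho(\tau_k-\tau_{k+1})$$

for all large $k$. The right side is summable, so $\{x^k\}$ converges in norm. We conclude as in (i).

(iv) Work along the chosen subsequence. By Equation (20), $f(z,x)>0$.

Suppose that the accepted values of $\tau$ tend to zero. Then, for large $k$, there is a last rejected trial, and its point $\tilde x$ converges weakly to $x$. By Equation (19) and (f3), the corresponding values $\ell$ have lower limit at least $f(z,x)$. Rejection makes their upper limit at most $f(z,x)/2$, which is impossible.

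Hence one value $\tau>0$ is accepted infinitely often. Choose $\rho>0$ with $x^0+\rho B\subset\Delta$. By convexity, the accepted points $(1-\tau)x^k+\tau x^0$ have distance at least $\tau\rho$ from $H\setminus\Delta$. They converge weakly in $C$, so Theorem 2 bounds the corresponding $g^k$. This contradicts Equation (20). □

**Remark 2.** Theorem 4(i) confirms the main theorem of [7] without (L). Part (ii) covers $\Delta=H$ and all finite-dimensional problems. Variational inequalities are also unaffected: if $f(z,x)=\langle Az,x-z\rangle$ satisfies (f3), then $\partial_2f(z,x)$ does not depend on $x$, and Theorem 2 applies with a constant second argument.

**Remark 3.** The unmodified hybrid method solves the equilibrium problem alone, by Theorem 4(iii). It solves the fixed point problem alone, by Theorem 4(ii) with $f=0$ and $\Delta=H$. Theorem 3 shows that it can nevertheless fail on the two together.

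## 5. Conclusions

Under joint sequential weak continuity, Rockafellar's theorem takes the form of Equation (8). Its additional term can be dropped for all bifunctions exactly when the sequence stays away from the boundary of the domain. Without that condition the subgradients may be unbounded, and the hybrid linesearch method may miss the common solution set. Retaining all half-spaces, or using Step 3′, restores strong convergence. We leave open whether it suffices to retain a fixed number of the most recent half-spaces.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Quoc, T.D.; Muu, L.D.; Hien, N.V. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
3. Nakajo, K.; Takahashi, W. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **2003**, *279*, 372–379.
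4. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
5. Vuong, P.T.; Strodiot, J.J.; Nguyen, V.H. Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems. *J. Optim. Theory Appl.* **2012**, *155*, 605–627.
6. Nguyen, T.T.V.; Strodiot, J.J.; Nguyen, V.H. Hybrid methods for solving simultaneously an equilibrium problem and countably many fixed point problems in a Hilbert space. *J. Optim. Theory Appl.* **2014**, *160*, 809–831.
7. Yao, Y.; Shahzad, N.; Yao, J.-C. Projected subgradient algorithms for pseudomonotone equilibrium problems and fixed points of pseudocontractive operators. *Mathematics* **2020**, *8*, 461.
8. Dinh, B.V.; Kim, D.S. Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. *J. Comput. Appl. Math.* **2016**, *302*, 106–117.
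9. Deng, L.; Hu, R.; Fang, Y. A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. *arXiv* **2020**, arXiv:2006.04022.
10. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
11. Attouch, H.; Beer, G. On the convergence of subdifferentials of convex functions. *Arch. Math.* **1993**, *60*, 389–400.
12. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
13. Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Isr. J. Math.* **1975**, *22*, 81–86.
14. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
15. Valentine, F.A. A Lipschitz condition preserving extension for a vector function. *Am. J. Math.* **1945**, *67*, 83–93.
16. Ishikawa, S. Fixed points by a new iteration method. *Proc. Am. Math. Soc.* **1974**, *44*, 147–150.
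17. Zhou, H. Strong convergence of an explicit iterative algorithm for continuous pseudocontractions in Banach spaces. *Nonlinear Anal.* **2009**, *70*, 4039–4046.
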